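\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Zm}{\mathcal Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Size-independent guarantees force convolutional equilibrium models for Cartesian MRI\\ to be monotone up to a filter}
\author{Claude}
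\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone operator learning (MOL) obtains uniqueness, convergence and robustness of a learned MRI reconstruction by constraining a convolutional network to be strongly monotone. The constraint costs accuracy in practice. Since Fourier masks form a small commuting family of forward models, one may hope that a weaker constraint would suffice. We prove a converse theorem for guarantees that hold on all images and are uniform in the image size. Consider any Lipschitz, shift-equivariant network with a finite receptive field, used with exact data consistency and single-coil, conjugate-symmetric Cartesian masks. Each of the following properties, required over all masks and sizes, holds if and only if one additional finite convolution makes the network strongly monotone: a uniform stability bound, uniform geometric convergence of a preconditioned MOL iteration, and uniqueness that survives small perturbations of the network. After scaling, the filtered network is a MOL network with a contractive denoiser, and it returns exactly the same reconstructions. For penalized data consistency we give a monotonicity inequality that is necessary and sufficient for uniform stability. As the image size tends to infinity, this inequality remains necessary for typical random variable-density masks and any fixed normalized coil sensitivities. The proof shows that a binary k-space mask can make translated image patches interfere in pairs, with a freely chosen pairing at each frequency.
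\end{abstract}

\section{Introduction}
\noindent Accelerated MRI acquires only a part of k-space, and a prior must supply what is missing. Compressed sensing uses a convex prior for this purpose \cite{lustig}. Model-based deep learning replaces it by a convolutional neural network (CNN), within plug-and-play (PnP) methods \cite{pnp}, regularization by denoising (RED) \cite{red}, or unrolled algorithms such as MoDL \cite{modl}. Deep equilibrium models \cite{gilton} define the reconstruction as the solution of a fixed-point equation. This saves memory during training, but it requires the equation to be well posed.

Most guarantees of well-posedness rest on a non-expansive or monotone network \cite{ryu,pesquet,sinha}. Pramanik, Zimmerman and Jacob \cite{mol} introduced monotone operator learning (MOL), in which the CNN is $m$-monotone with $m>0$. The equilibrium is then unique, is reached at a geometric rate, and depends on the data in a Lipschitz manner. The constants are the same for every sampling pattern and every image size. In their experiments, however, strict enforcement of the constraint loses several decibels. Later work requires monotonicity only of the sum of the network and the data term, or only near the training images \cite{mnm}, or obtains convergence from a non-convex energy \cite{pritchard}.

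It is therefore important to know whether the monotone constraint is needed. Necessity for arbitrary inverse problems is asserted in \cite{mol}, on the basis of one non-monotone operator for which uniqueness fails. This leaves open whether some other class of networks has the same guarantees in MRI. There is reason to expect so. Cartesian masks are all diagonal in one basis, and in robust control, tests of monotone type are known to be conservative for diagonal perturbations \cite{packard}.

The goal of this work is to settle the question for guarantees that are global and independent of the image size, like those of MOL. Throughout, the network is fixed, Lipschitz and shift-equivariant, and has a finite receptive field. Our contributions are the following.
\begin{itemize}
\item We characterize the equilibrium models that are uniformly stable over all single-coil, conjugate-symmetric Cartesian masks. They are those that satisfy a monotonicity inequality after one linear filter (Theorem~\ref{thm:main}). The result covers MOL, MoDL, RED and PnP proximal gradient. Its constants involve neither the receptive field nor the number of channels.
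\item For these masks and exact data consistency, each of the three guarantees of MOL separately forces the filtered network to be strongly monotone. Here uniqueness is required to persist under small perturbations of the network. Every such model has the same reconstructions as a MOL model with a contractive denoiser (Theorem~\ref{thm:three}).
\item Necessity does not depend on adversarial masks. On large images, a random variable-density mask is, with high probability, almost as bad as the worst mask. This holds at any fixed acceleration, for complex images without mask symmetry, and for any fixed normalized coil sensitivities (Theorem~\ref{thm:random}). We deduce a converse to the robustness bound of \cite{mol} in parallel MRI (Corollary~\ref{cor:pmri}).
\end{itemize}

\section{Background}

\subsection{Images, networks and masks}
Fix a dimension $d\ge1$ and a number of channels $c\ge1$. An \emph{image of size $N$} is a function $x:\Z^d\to\R^c$ with period $N$ in each coordinate. Complex images correspond to $c=2$. We use the per-pixel inner product
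\[
\langle x,x'\rangle=N^{-d}\sum_{t\in\Z_N^d}x(t)\cdot x'(t)
\]
and its norm $\|\cdot\|$. An image of size $N$ is also an image of any size that is a multiple of $N$, with the same norm.

A \emph{CNN} is a map of the form
\begin{equation}\label{eq:cnn}
\F(x)(t)=f\big((x(t+s))_{s\in\{-r,\dots,r\}^d}\big)\in\R^c ,
\end{equation}
where the \emph{local rule} $f$ is globally Lipschitz. Its argument is called a \emph{window} of $x$. This includes every network built from stride-one convolutions, Lipschitz activations and skip connections, with circular padding. We write $L[\F]<\infty$ for the smallest Lipschitz constant that is valid at all sizes. A \emph{filter} $\W$ is a linear CNN, that is, a convolution with a finitely supported kernel of real $c\times c$ matrices, and $\|\W\|=L[\W]$.

Fix the number $d'\in\{1,\dots,d\}$ of undersampled directions. A \emph{mask} is a set $\Omega\subset\Z_N^{d'}$. Its projection $\bP$ retains the discrete Fourier coefficients whose first $d'$ indices lie in $\Omega$, and $\bP^\perp=\mathbf I-\bP$. The case $d=2$, $d'=1$ corresponds to full readout lines. Unless stated otherwise, masks are \emph{symmetric}, $\Omega=-\Omega$, so that $\bP$ acts on each real channel. For a single-coil forward model $\bA$ we have $\bA^H\bA=\bP$.

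\subsection{Equilibrium models}
Given measurements $b$, the fixed points of MOL, MoDL and RED solve
\begin{equation}\label{eq:mol}
\lambda\bA^H(\bA x-b)+\F(x)=0 .
\end{equation}
In the single-coil case, the counterpart with exact data consistency ($\lambda=\infty$) is
\begin{equation}\label{eq:hard}
\bP x=y,\qquad \bP^\perp\F(x)=0,
\end{equation}
where $y=\bA^Hb$. Both are instances of
\begin{equation}\label{eq:general}
\E_{\bP}(x):=\bP\G(x)+(\mathbf I-\bP)\F(x)=y,\qquad y\in\ran\bP,
\end{equation}
for a pair of CNNs $\F,\G$. Equation \eqref{eq:mol} has $\G=\F+\lambda\I$ and $y=\lambda\bA^Hb$, while \eqref{eq:hard} has $\G=\I$. PnP proximal gradient with denoiser $\Hc$ and step $\tau$, written in terms of the input of the denoiser, has $\F=\I-\Hc$ and $\G=\I-(1-\tau)\Hc$.

For two images of the same size we write $\Delta x=x-x'$, $\Delta\F=\F(x)-\F(x')$, and so on. The \emph{stability constants} are
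\begin{equation}\label{eq:gamma}
\gamma(\bP)=\inf_{x\ne x'}\frac{\|\Delta\E_{\bP}\|}{\|\Delta x\|},\qquad
\gamma=\inf_{N,\,\Omega}\gamma(\bP).
\end{equation}
Thus $1/\gamma$ bounds the response of the solution to an image-domain perturbation of $y$. It also bounds the error of a solver in terms of its residual, and the inverse Jacobian used in backpropagation.

\subsection{Monotone operator learning}
A CNN is \emph{$m$-monotone} if $\langle\Delta\F,\Delta x\rangle\ge m\|\Delta x\|^2$ at all sizes, and \emph{strongly monotone} if this holds for some $m>0$. MOL enforces this by taking $\F=\I-\Hc$ with $L[\Hc]\le1-m$. For \eqref{eq:mol} it follows that $\gamma\ge m$. Equivalently, a perturbation $\delta$ of $\bA^Hb$ moves the solution by at most $(\lambda/m)\|\delta\|$, which is the robustness bound of \cite{mol}.

\section{Monotonicity up to a Filter}

\subsection{Characterization of stable models}
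Monotonicity itself cannot be necessary. On complex images, $\F(x)=\ee^{\ii\theta}x$ with $\pi/2<\theta<\pi$ is not monotone, yet \eqref{eq:mol} has a unique solution for every $\bA$ and every $\lambda>0$. Moreover, \eqref{eq:hard} does not change when $\F$ is followed by an invertible filter. We therefore consider the inequality
\begin{equation}\label{eq:cert}
\langle\W\Delta\F,\Delta\G\rangle\ge m\|\Delta x\|^2\quad\text{for all }x,x'\text{ of all sizes}.
\end{equation}
Let $m^*\ge0$ be the supremum of the $m$ for which some filter with $\|\W\|\le1$ satisfies \eqref{eq:cert}. When $\G=\I$, the inequality says that $\W\F$ is $m$-monotone. Note that \eqref{eq:cert} makes no reference to a mask.

\begin{thm}\label{thm:main}
For any two CNNs $\F$ and $\G$,
\begin{equation}\label{eq:sandwich}
\gamma^2\;\le\;m^*\;\le\;\gamma\sqrt{L[\F]^2+L[\G]^2}.
\end{equation}
In particular, \eqref{eq:general} is uniformly stable over all sizes and symmetric masks if and only if \eqref{eq:cert} holds for some filter and some $m>0$.
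\end{thm}

All proofs are given in the Appendix. The second inequality is elementary. The first is the main result, and it is an equality when $\F=\G$.

\subsection{Each guarantee forces the monotone constraint}

\begin{thm}\label{thm:three}
Let $\F$ be a CNN, and consider \eqref{eq:hard} for all sizes, all symmetric masks and all $y\in\ran\bP$. The following are equivalent.
\begin{enumerate}
\item[(a)] \emph{Monotonicity.} There are $m>0$ and a filter with $\|\W\|\le1$ such that $\W\F$ is $m$-monotone.
\item[(b)] \emph{Robustness.} $\gamma>0$.
\item[(c)] \emph{Convergence.} There are a filter $\mathcal V$ and constants $C$ and $\rho<1$ such that every instance of \eqref{eq:hard} has a solution $x^*$ for which the iteration
\begin{equation}\label{eq:iter}
x_{k+1}=y+\bP^\perp\big(x_k-\mathcal V\F(x_k)\big)
\end{equation}
satisfies $\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|$ for all $x_0$ and $k$.
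\item[(d)] \emph{Uniqueness.} There is $\epsilon>0$ such that \eqref{eq:hard} has at most one solution whenever $\F$ is replaced by $\F+\mathcal N$, with $\mathcal N$ a CNN and $L[\mathcal N]\le\epsilon$.
\end{enumerate}
In that case, with $L=L[\F]$, the CNN
\begin{equation}\label{eq:H}
\Hc=\I-\frac m{L^2}\W\F
\end{equation}
has $L[\Hc]\le\sqrt{1-m^2/L^2}$, and the networks $\F$ and $\I-\Hc$ have the same solution in every instance of \eqref{eq:hard}.
\end{thm}

With $\mathcal V=\alpha\I$, \eqref{eq:iter} is the MOL iteration at $\lambda=\infty$, and $\alpha=1$ gives MoDL. Suppose, then, that an unconstrained network converges at a uniform geometric rate, for whatever reason. The theorem converts it into a MOL network by appending one linear layer, without changing any reconstruction. In this setting, contractive denoisers lose no accuracy against any CNN with one of the three guarantees. This concerns the true Lipschitz constant of $\Hc$. Its realization by an architecture that is non-expansive by design is a separate question; see \cite{murari}.

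Two extensions are immediate. First, if (a) holds and $\lambda>L^2/m$, then
\[
x\mapsto\bA^Hb-\lambda^{-1}\bP\F(x)+\bP^\perp\Hc(x)
\]
has Lipschitz constant at most $(L^2/\lambda^2+1-m^2/L^2)^{1/2}<1$. Its fixed point is the solution of the single-coil equation \eqref{eq:mol}. Second, suppose that $\F$ acts on complex images and commutes with multiplication by constant phases. Averaging $\ee^{-\ii\theta}\W\ee^{\ii\theta}$ over $\theta$ gives a complex-linear filter that satisfies (a). It commutes with non-symmetric masks as well, so the consequences of (a) then hold for all masks, with the same proofs.

\subsection{Relation to existing results}
If arbitrary real forward models are allowed, a converse is easy. When $\langle\Delta\F,\Delta x\rangle<0$, a positive multiple of $\Delta\F\Delta\F^{T}$ maps $\Delta x$ to $-\Delta\F$ and destroys stability. The converse passivity and quadratic constraint theorems of \cite{khong,khongkao} likewise let the second system range over a whole class defined by a quadratic inequality, and they take the first system to be linear. In Theorem~\ref{thm:main} the network is nonlinear, and the second system is only a binary Fourier multiplier.

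The filter $\W$ is a multiplier in the sense of absolute stability theory \cite{zames}, where its sufficiency is classical. For structured uncertainty, multiplier tests are exact if the uncertainty may vary in time \cite{megretski,shamma,poolla}, or after the system is lifted by a tensor product \cite{kharitenko}. Without such an enlargement they are conservative in general \cite{packard}. The same gap occurs here for maps that are not convolutional. On real signals of length two, the map $\mathrm{diag}(3,-1)$ has the matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ in the Fourier basis. Its principal minors are nonzero, so \eqref{eq:hard} is stable for all four masks. No circulant makes it strongly monotone, since the diagonal entries of the product cannot both be positive.

We borrow from \cite{megretski} the use of distant translates to obtain a convex set of spectra. The new step is Lemma~\ref{lem:graph}, which shows that a CNN and a scalar mask already contain the lifted problem.

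\section{Theoretical Analysis}
This section states the steps that lead from stability to \eqref{eq:cert}. Let $r$ be a common radius for $\F$ and $\G$, and let $\T=\R/\Z$.

\subsection{Localized perturbations}
We work on $\Z^d$ and on the \emph{cylinders} $\Z\times\Z_M^{d-1}$ with $M>2r$. Let $x$ be an $\R^c$-valued function on such a domain, and let $v$ be finitely supported. Suppose that both local rules are differentiable at every window of $x$ that meets the support of $v$. We call
\[
u=(v,w,z),\qquad w=D\F(x)v,\quad z=D\G(x)v,
\]
a \emph{tangent} based at $x$. In a \emph{complex tangent}, $v$ takes values in $\CC^c$ and the derivatives are extended complex-linearly. Its real part is a tangent.

On a cylinder, a \emph{footprint} of $u$ is an interval of integers that contains the first coordinate of every pixel within distance $2r$ of the support of $v$. Its length is its number of points. Translates of tangents are tangents. Tangents with disjoint footprints can be based at a common $x$, obtained by copying each base function on its footprint. Their real linear combinations are therefore tangents, and their complex linear combinations are complex tangents.

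On a cylinder we write $\tilde u(\xi)=\sum_{t_1}u(t_1,\cdot)\ee^{-2\pi\ii\xi t_1}$, which is a triple of vectors of dimension $cM^{d-1}$. On $\Z^d$ we write $\hat u$ for the Fourier transform in all variables. The unnormalized Euclidean norm is denoted by $|\cdot|$. For $\kappa\ge0$, put
\[
\Phi(v,w,z)=\min(|w|^2,|z|^2)-\kappa|v|^2 .
\]
This function is continuous, is invariant under conjugation, and satisfies $\Phi(au)=|a|^2\Phi(u)$ for $a\in\CC$. The minimum reflects the choice, at each frequency, between sampling it and omitting it.

\textbf{Assumption $(S_\kappa)$:} Every tangent on every cylinder satisfies $\int_\T\Phi(\tilde u(\xi))\,d\xi\ge0$.

\begin{lem}\label{lem:tangent}
Assumption $(S_\kappa)$ holds with $\kappa=\gamma^2$.
\end{lem}

\subsection{Interference between patches}
A long image can hold an array of patches, and a mask acts on the array indices as if they were additional spatial dimensions.

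\begin{lem}\label{lem:group}
Assume $(S_\kappa)$. Let $\Gamma$ be a finite abelian group, and let $u_g$, $g\in\Gamma$, be complex tangents on one cylinder with footprints of length at most $n$. Then
\begin{equation}\label{eq:group}
\sum_{j\in\Z_n}\sum_{\chi}\Phi\Big(\sum_{g\in\Gamma}\chi(g)\tilde u_g(j/n)\Big)\ge0,
\end{equation}
where $\chi$ ranges over the characters of $\Gamma$.
\end{lem}

In \eqref{eq:group} the patches are combined in the same way at every frequency $j$, which reflects the fact that masks commute. We remove this restriction by translating the patches as the array index varies. A moving patch has its spectrum on a line in the joint frequency space, and two patches interfere only where their lines cross. Up to making copies of the patches, the crossings can be prescribed at will.

\begin{lem}\label{lem:graph}
Assume $(S_\kappa)$ and let $n$ be prime. Consider a finite multigraph without loops whose edges $e$ have colors $j_e\in\Z_n$, such that each vertex meets exactly one edge of each color. Assign to each vertex $p$ a complex tangent $u_p$ on a common cylinder, with a footprint of length at most $n$. Then
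\begin{equation}\label{eq:graph}
\sum_{e=\{p,p'\}}\ \sum_{\pm}\Phi\big(\tilde u_p(j_e/n)\pm\tilde u_{p'}(j_e/n)\big)\ge0 .
\end{equation}
\end{lem}

\subsection{Existence of the filter}
The matchings of different colors need not commute. By choosing them to approximate reflections, we can apply a different orthogonal projection to a family of tangents at each frequency. This gives a lower bound on the cross-spectrum of the family. Below, $\|\cdot\|_1$ is the trace norm.

\begin{lem}\label{lem:cross}
Assume $(S_\kappa)$. Any tangents $u_1,\dots,u_K$ on $\Z^d$ satisfy
\begin{equation}\label{eq:cross}
\int_{\T^d}\Big\|\sum_{k}\hat w_k(\xi)\hat z_k(\xi)^H\Big\|_1d\xi\ \ge\ \kappa\sum_k|v_k|^2 .
\end{equation}
\end{lem}

Unlike $(S_\kappa)$, this bound keeps a convex set away from the origin, so it yields a separating functional.

\begin{prop}\label{prop:filter}
Assume $(S_\kappa)$ with $\kappa>0$, and suppose that $\|\Delta\G\|\ge\ell\|\Delta x\|$ at all sizes for some $\ell>0$. Then $m^*\ge\kappa$.
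\end{prop}

\subsection{Instability at consistent data}
The definition of $\gamma$ allows any pair of images. The next lemma shows that its value is already determined by approximate solutions of a single reconstruction problem.

\begin{lem}\label{lem:double}
For every $\gamma'>\gamma$ there are a size $n$, a symmetric mask $\Omega_0\ni0$ with projection $\bP_0$, data $y\in\ran\bP_0$, and images $x\neq x'$ such that
\[
\|\E_{\bP_0}(x)-y\|=\|\E_{\bP_0}(x')-y\|<\tfrac12\gamma'\|x-x'\| .
\]
\end{lem}

\section{Random Sampling and Parallel MRI}
The masks used so far are chosen adversarially. We now consider a random mask $\Omega_N\subset\Z_N^{d'}$, with projection $\bP_N$. Its frequencies $j$ are drawn independently, or independently in pairs $\pm j$, with probabilities $p_N(j)$. Let $|j|_N$ be the distance from $j$ to $N\Z^{d'}$ in the maximum norm. We assume the following.
\begin{enumerate}
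\item[(R1)] For each fixed $j\in\Z^{d'}$, $p_N(j)=1$ for all large $N$.
\item[(R2)] For each $a>0$ there is $p_0>0$ such that $p_0\le p_N(j)\le1-p_0$ whenever $N$ is large and $|j|_N\ge aN$.
\end{enumerate}
These conditions allow variable density, any fixed acceleration greater than one, and a growing calibration region of width $o(N)$.

For complex images, fix Riemann integrable coil sensitivities $s_1,\dots,s_{n_c}:\T^d\to\CC$ with $\sum_i|s_i|^2=1$, and let
\[
\bQ_N=\bA^H\bA=\sum_i\overline{s_i(\cdot/N)}\;\bP_N\;s_i(\cdot/N).
\]
Measurements are normalized accordingly, so that $\|\bA\|\le1$. For real images with $c$ channels we take one coil, $s_1=1$, and paired draws. We define $\E_{\bQ_N}$ and $\gamma(\bQ_N)$ by putting $\bQ_N$ in place of $\bP$ in \eqref{eq:general} and \eqref{eq:gamma}. The constants $\gamma$ and $m^*$ keep their earlier meaning.

A large random acquisition imitates any given small one on slightly zoomed images. The argument is related to the familiar fact that random Fourier samples can miss a Dirac comb \cite{crt}.

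\begin{lem}\label{lem:zoom}
Fix a size $n$, a symmetric mask $\Omega_0\ni0$ with projection $\bP_0$, a finite set $\mathcal L$ of images of size $n$, and $\epsilon>0$. There is $\beta>0$ such that, for large $N$ and with probability at least $1-\ee^{-\beta N}$, some linear map $\Zm$ into the images of size $N$ satisfies
\[
\big|\|\Zm h\|-\|h\|\big|\le\epsilon,\qquad
\|\mathcal K(\Zm h)-\Zm\mathcal K(h)\|\le\epsilon,\qquad
\|\bQ_N\Zm h-\Zm\bP_0h\|\le\epsilon
\]
for all $h\in\mathcal L$ and $\mathcal K\in\{\F,\G\}$.
\end{lem}

\begin{thm}\label{thm:random}
Let $\F,\G$ be CNNs, assume (R1) and (R2), and let $\gamma'>\gamma$. There are $\delta,\beta>0$ such that, for large $N$ and with probability at least $1-\ee^{-\beta N}$, there exist $y\in\ran\bQ_N$ and images with $\|x-x'\|\ge\delta$ and
\[
\|\E_{\bQ_N}(x)-y\|,\ \|\E_{\bQ_N}(x')-y\|\le\tfrac12\gamma'\|x-x'\| .
\]
Consequently $\limsup_N\gamma(\bQ_N)\le\gamma\le\sqrt{m^*}$ almost surely. For one coil with $s_1=1$ and paired draws, $\gamma(\bQ_N)\to\gamma$ almost surely.
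\end{thm}

The limit does not depend on the sampling density, and adding coils cannot raise it. In particular, a condition imposed only on $\lambda\bA^H\bA+\F$ for the acquisition at hand does not avoid \eqref{eq:cert}, if it is to give a global, size-independent stability bound for random masks.

\begin{cor}\label{cor:pmri}
Consider \eqref{eq:mol}, so that $\G=\F+\lambda\I$, with a random acquisition as above.
\begin{enumerate}
\item[(i)] Suppose that, for some $m>0$, the probability of $\gamma(\bQ_N)\ge m$ does not tend to zero. Then $m^*\ge m^2$. If also $\lambda>L[\F]^2/m$, then $\W\F$ is strongly monotone for some filter $\W$.
\item[(ii)] Suppose that $m^*=0$, and that $\|\Delta\F\|\ge\ell\|\Delta x\|$ at all sizes for some $\ell>0$. For every $C>0$ there is $\delta>0$ such that, with probability tending to one, some measurements $b,b'$ have exact solutions of \eqref{eq:mol} at distance at least $\max(\delta,C\|b-b'\|)$.
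\end{enumerate}
\end{cor}

Part (i) is a converse to the bound $(\lambda/m)\|\delta\|$ of \cite{mol}, taken over all image-domain perturbations. A single sufficiently large $\lambda$ is enough. Part (ii) shows that, for a non-degenerate network, the instability can be produced by the measurements alone.

\section{Conclusion}
For a fixed CNN, uniform stability over all image sizes and symmetric single-coil Cartesian masks is equivalent to a monotonicity inequality with one linear filter. With exact data consistency, uniform geometric convergence and persistent uniqueness lead to the same condition, and MOL reproduces every reconstruction that has one of these guarantees. The inequality is also necessary for random masks and parallel MRI in the limit of large images.

We do not claim that the filtered inequality is sufficient with several coils. The images constructed in the proofs are also extremely large, so the results do not predict failure at a particular clinical matrix size. They restrict the guarantees that can be proved. To go beyond \eqref{eq:cert}, a guarantee must leave the present setting, for example by holding only near the data as in \cite{mnm}, by depending on the image size, by using a designed mask, or by adapting the network to the mask.

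\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Suppose that \eqref{eq:cert} holds with $\|\W\|\le1$. Since $\W$ commutes with $\bP$,
\begin{align*}
m\|\Delta x\|^2&\le\langle\W\bP\Delta\F,\bP\Delta\G\rangle+\langle\W\bP^\perp\Delta\F,\bP^\perp\Delta\G\rangle\\
&\le\big(L[\F]\,\|\bP\Delta\G\|+L[\G]\,\|\bP^\perp\Delta\F\|\big)\|\Delta x\|\\
&\le\sqrt{L[\F]^2+L[\G]^2}\;\|\Delta\E_\bP\|\,\|\Delta x\| .
\end{align*}
This proves the second inequality. The first is trivial if $\gamma=0$. If $\gamma>0$, the full mask gives $\|\Delta\G\|\ge\gamma\|\Delta x\|$. Lemma~\ref{lem:tangent} and Proposition~\ref{prop:filter} then give $m^*\ge\gamma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}
\begin{proof}
Theorem~\ref{thm:main} with $\G=\I$ shows that (a) and (b) are equivalent.

\emph{(a) implies (c), (d) and the last assertion.} With $\alpha=m/L^2$, expanding the square as in \cite{mol} gives
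\[
\|\Delta\Hc\|^2\le(1-2\alpha m+\alpha^2L^2)\|\Delta x\|^2=(1-m^2/L^2)\|\Delta x\|^2 .
\]
Hence $\alpha\W\F=\I-\Hc$ is onto at each size, so $\W$ is invertible at each size. As $\W$ commutes with $\bP$, the equations $\bP^\perp\F(x)=0$ and $\bP^\perp(\I-\Hc)(x)=0$ are equivalent. For $\mathcal V=\alpha\W$, the iteration \eqref{eq:iter} is the contraction $x\mapsto y+\bP^\perp\Hc(x)$, whose fixed point solves \eqref{eq:hard}. This proves (c). If $L[\mathcal N]\le m/2$, then $\W(\F+\mathcal N)$ is $m/2$-monotone, and Theorem~\ref{thm:main} gives (d).

\emph{(c) implies (b).} Let $\mathcal T$ be the map in \eqref{eq:iter}. It has Lipschitz constant at most $L_1=1+\|\mathcal V\|L$, and
\[
\|\mathcal T(x)-x\|\le\max(1,\|\mathcal V\|)\,\|\E_\bP(x)-y\| .
\]
Choose $k$ with $C\rho^k\le1/2$. Then
\[
\|x-x^*\|\le2\|\mathcal T^k(x)-x\|\le2\sum_{i<k}L_1^i\,\|\mathcal T(x)-x\|\le C'\|\E_\bP(x)-y\|,
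\]
where $C'$ is independent of the size, the mask and $y$. Apply this to the two images of Lemma~\ref{lem:double} and add. We obtain $1\le C'\gamma'$ for every $\gamma'>\gamma$, so $\gamma>0$.

\emph{(d) implies (a).} Suppose that (a) fails, and fix $0<\eta<1/2$. By Proposition~\ref{prop:filter}, $(S_{\eta^2})$ fails. Hence some tangent $(v,w,v)$, based at $x$ on a cylinder $\Z\times\Z_M^{d-1}$, satisfies
\[
\int_\T\min(|\tilde v|^2,|\tilde w|^2)<\eta^2\int_\T|\tilde v|^2 .
\]
Let $n$ be a large multiple of $M$. Modify $x$ outside the footprint so that it has period $n$ in $t_1$, and so that one pixel in each period has a value taken nowhere else in that period. The shifts that fix $x$ are then exactly those in $\Lambda=n\Z\times M\Z^{d-1}$.

Write $T_s$ for the shift by $s$, and $T$ for the shift by $n$ in $t_1$. Let $v_1=\sum_{l\in\Z}(-1)^lT^lv$ and $w_1=D\F(x)v_1$. These are images of size $2n$, and we scale them so that $\|v_1\|=1$. Their spectra lie on odd $j_1$, while that of $\F(x)$ lies on even $j_1$. Sample all even $j_1$, and those odd $j_1$ for which $|\tilde v|\le|\tilde w|$ at $j_1/(2n)$. This mask is symmetric. For large $n$, convergence of Riemann sums gives
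\[
\|\bP v_1\|^2+\|\bP^\perp w_1\|^2\le\eta^2,\qquad\bP^\perp\F(x)=0 .
\]

Put $x_h=x+h\bP^\perp v_1$ and $e_h=\bP^\perp\F(x_h)$. Comparison with $\F(x+hv_1)$ shows that $\|e_h\|\le(L+2)\eta h$ for small $h>0$. Distinct translates of $x_h$ are at distance at least $h$ when $h$ is small. Indeed, a shift in $\Lambda$ sends $x_h$ to $x\pm h\bP^\perp v_1$, and $\|\bP^\perp v_1\|\ge1/2$. Any other shift moves $x_h$ by an amount that stays bounded away from zero as $h\to0$.

The assignment $T_sx_h\mapsto-T_se_h$ is well defined, because $\bP^\perp\F$ commutes with shifts. Its Lipschitz constant is at most $2(L+2)\eta$. By Kirszbraun's theorem \cite{kirszbraun}, it extends with the same constant to a map $\mathcal N_0$ on all images of size $2n$. Tile $\Z^d$ by a grid of cubes of side $2n$, apply $\mathcal N_0$ to each cube, and average over the $(2n)^d$ offsets of the grid. The result is a CNN $\mathcal N$ with $\mathcal N(x_h)=-e_h$. Regarding images of size $N$ as images of size $2nN$ shows that $L[\mathcal N]\le2(L+2)\eta$.

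The distinct images $x_h$ and $Tx_h$ both solve \eqref{eq:hard} for the network $\F+\mathcal N$ and the data $y=\bP x$. Since $\eta$ is arbitrary, (d) fails.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tangent}}
\begin{proof}
Let $u$ be a tangent on $\Z\times\Z_M^{d-1}$, and let $N$ be a multiple of $M$ that exceeds the length of a footprint. Repeat $v$, and the values of $x$ on the footprint, with period $N$ in $t_1$, and set $x=0$ elsewhere. Sample the frequencies with $|\tilde z(j_1/N)|\le|\tilde w(j_1/N)|$. This mask is symmetric because $u$ is real. It depends only on $j_1$, so it is allowed for every $d'$.

Apply \eqref{eq:gamma} to $x+hv$ and $x$, and let $h\to0$. Parseval's identity gives $\sum_{j_1\in\Z_N}\Phi(\tilde u(j_1/N))\ge0$ with $\kappa=\gamma^2$. Divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:group}}
\begin{proof}
Suppose first that the tangents are real. Write $\Gamma=\Z_{n_1}\times\dots\times\Z_{n_k}$, and represent its elements by integers $0\le g_i<n_i$. For $l\ge1$ let $D_l(s)=\sum_{a=0}^{l-1}\ee^{-2\pi\ii as}$. On $\T\times\T^k$ define
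\[
U(\xi,\theta)=\sum_g\ee^{-2\pi\ii g\cdot\theta}\tilde u_g(\xi),\qquad
D(\xi,\theta)=D_l(n\xi)\prod_iD_l(n_i\theta_i).
\]
For an integer $R$, the function $(DU)(\xi,R\xi,\dots,R^k\xi)$ is the transform of a sum of translates. There is one term for each $0\le a<l$ and each integer vector $y$ with $0\le y_i<ln_i$. It is the translate of $u_g$ by $na+\sum_iy_iR^i$, where $g$ is the class of $y$ in $\Gamma$.

Terms with the same $y$ have disjoint footprints, because these have length at most $n$. Terms with different $y$ have disjoint footprints once $R$ is large. The sum is then a tangent, and $(S_\kappa)$ gives
\[
\int_\T\big(|D|^2\Phi(U)\big)(\xi,R\xi,\dots,R^k\xi)\,d\xi\ge0 .
\]
As $R\to\infty$, the integral of a continuous function along this curve tends to its integral over $\T^{k+1}$. This is clear for characters, since a nonzero integer polynomial does not vanish at large $R$, and it follows in general by uniform approximation. Hence $\int_{\T^{k+1}}|D|^2\Phi(U)\ge0$.

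The function $|D_l|^2/l$ is the Fej\'er kernel. As $l\to\infty$, the measure with density $|D|^2/l^{k+1}$ therefore converges weakly to the uniform distribution on the points with $n\xi=0$ and $n_i\theta_i=0$ in $\T$ for all $i$. This proves \eqref{eq:group} for real tangents.

For complex tangents, let $\zeta=\ee^{2\pi\ii/3}$. Apply the real case to the group $\Gamma\times\Z_3$ and the tangents $\zeta^au_g+\zeta^{-a}\overline{u_g}$, $a\in\Z_3$. The three characters of $\Z_3$ produce the vectors
\[
0,\qquad 3\sum_g\chi(g)\tilde u_g(j/n),\qquad 3\,\overline{\sum_g\overline{\chi(g)}\,\tilde u_g(-j/n)} .
\]
The resulting sum is $18$ times the left side of \eqref{eq:group}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:graph}}
\begin{proof}
It suffices to treat each connected component, so let the graph be connected, with edge set $E$. We use its homology cover modulo $n$, a standard construction in topological graph theory \cite{gross}. Orient the edges and fix a vertex $o$. A \emph{flow} is a vector $\varphi\in\Z_n^E$. Its boundary is
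\[
\partial\varphi=\sum_e\varphi_e\big(\delta_{\mathrm{head}(e)}-\delta_{\mathrm{tail}(e)}\big),
\]
where $\delta$ denotes a standard basis vector. Let $\mathcal A$ be the set of flows with $\partial\varphi=\delta_p-\delta_o$ for some vertex $p$, which we denote by $p(\varphi)$. By connectedness, each vertex equals $p(\varphi)$ for exactly $|\ker\partial|$ flows.

Take $\Gamma=\Z_n^E\times\Z_2^{\mathcal A}$ and $\omega=\ee^{2\pi\ii/n}$. For $y\in\Z_n^E$ and $\varphi\in\mathcal A$, assign to the element $(y,\delta_\varphi)$ the complex tangent
\[
\omega^{\sum_ej_e\varphi_ey_e}\;u_{p(\varphi)}\Big(t_1-\sum_e\varphi_ey_e,\ \cdot\Big),
\]
where the shift is represented in $\{0,\dots,n-1\}$. Assign zero to all other elements of $\Gamma$. At the frequency $j/n$, this tangent has the transform
\[
\omega^{\nu_j(\varphi)\cdot y}\;\tilde u_{p(\varphi)}(j/n),\qquad
\nu_j(\varphi)=\big((j_e-j)\varphi_e\big)_{e\in E}.
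\]
The characters of $\Gamma$ are indexed by $\nu\in\Z_n^E$ and $\varepsilon\in\{\pm1\}^{\mathcal A}$, with $\chi(y,\delta_\varphi)=\omega^{-\nu\cdot y}\varepsilon_\varphi$. After summation over $y$, the argument of $\Phi$ in \eqref{eq:group} becomes
\begin{equation}\label{eq:fiber}
n^{|E|}\sum_{\varphi\in\mathcal A:\ \nu_j(\varphi)=\nu}\varepsilon_\varphi\,\tilde u_{p(\varphi)}(j/n).
\end{equation}

We claim that every nonempty fiber of $\nu_j$ in $\mathcal A$ has exactly two elements, which lie over the two ends of an edge of color $j$. Since $n$ is prime, $\nu_j(\varphi)=\nu_j(\varphi')$ holds if and only if $\varphi'-\varphi$ is supported on the edges of color $j$. These edges form a perfect matching, and
\[
\partial(\varphi'-\varphi)=\delta_{p(\varphi')}-\delta_{p(\varphi)} .
\]
The boundary of a flow on a matching is nonzero at both ends of every edge that the flow uses. Thus either $\varphi'=\varphi$, or $\varphi'-\varphi$ is the unit flow leaving $p(\varphi)$ along its edge of color $j$. Conversely, adding this unit flow to $\varphi$ gives a second element of $\mathcal A$ in the same fiber. This proves the claim. It also shows that each edge of color $j$ corresponds to exactly $|\ker\partial|$ fibers.

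For each fiber, the two signs in \eqref{eq:fiber} agree for half of all $\varepsilon$ and differ for the other half. The left side of \eqref{eq:group} is therefore $n^{2|E|}\,2^{|\mathcal A|-1}\,|\ker\partial|$ times the left side of \eqref{eq:graph}. Lemma~\ref{lem:group} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cross}}
\begin{proof}
We first show that any tangents $u_1,\dots,u_K$ on a cylinder satisfy
\begin{equation}\label{eq:cyl}
\int_\T\Big\|\sum_k\tilde w_k\tilde z_k^H\Big\|_1\ge\kappa\sum_k|v_k|^2 .
\end{equation}
Translating a tangent in $t_1$ changes neither side, so we may take the footprints to be disjoint. Let $n$ be a prime such that they all lie in an interval of length $n$. Let $U_j$ be the matrix with columns $\tilde u_k(j/n)$, and let $V_j,W_j,Z_j$ be its three blocks of rows. For $a\in\CC^K$, the complex tangent $\sum_ka_ku_k$ has the transform $U_ja$ at $j/n$.

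Let $\Pi_j$, $j\in\Z_n$, be any orthogonal projections on $\CC^K$, and let $a$ have the uniform distribution $\mu$ on the unit sphere. We claim that
\begin{equation}\label{eq:proj}
\sum_j\mathbb E\big[\Phi(U_j\Pi_ja)+\Phi(U_j(I-\Pi_j)a)\big]\ge0 .
\end{equation}
Given $\epsilon>0$, partition the sphere into cells $C_1,\dots,C_J$ of equal measure and diameter at most $\epsilon$; such partitions exist for large $J$ \cite{feige}. Choose $a^{(i)}\in C_i$. The reflection $R_j=2\Pi_j-I$ preserves $\mu$, so the matrix with entries $J\mu(R_jC_i\cap C_{i'})$ is doubly stochastic. By Birkhoff's theorem, its support contains a permutation $\pi_j$. Thus
\[
|a^{(\pi_j(i))}-R_ja^{(i)}|\le2\epsilon\quad\text{for all }i,j.
\]

Form a bipartite multigraph on two copies of $\{1,\dots,J\}$, joining $i$ on the left to $\pi_j(i)$ on the right by an edge of color $j$. Assign the complex tangent $\sum_ka^{(i)}_ku_k$ to both copies of $i$. Apply Lemma~\ref{lem:graph}, divide by $J$, and let $\epsilon\to0$. Since $a+R_ja=2\Pi_ja$ and $a-R_ja=2(I-\Pi_j)a$, uniform continuity of $\Phi$ on bounded sets gives \eqref{eq:proj}.

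Put $X_j=W_j^HW_j$ and $Y_j=Z_j^HZ_j$. In \eqref{eq:proj}, bound the minimum by $|w|^2$ in the first term and by $|z|^2$ in the second. Since $\mathbb E\,aa^H=I/K$, we obtain
\begin{equation}\label{eq:helstrom}
\kappa\sum_j\|V_j\|_F^2\le\sum_j\big[\tr X_j\Pi_j+\tr Y_j(I-\Pi_j)\big].
\end{equation}
As in quantum hypothesis testing \cite{helstrom}, let $\Pi_j$ project onto the negative spectral subspace of $X_j-Y_j$. The bracket then equals $\frac12(\tr X_j+\tr Y_j-\|X_j-Y_j\|_1)$. The Powers--St\o rmer inequality \cite{powers} states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$ for positive semidefinite $X$ and $Y$. Hence the bracket is at most
\[
\tr X_j^{1/2}Y_j^{1/2}\le\|X_j^{1/2}Y_j^{1/2}\|_1=\|W_jZ_j^H\|_1,
\]
where the equality follows from the polar decompositions of $W_j$ and $Z_j$. Dividing \eqref{eq:helstrom} by $n$ and letting $n\to\infty$ through the primes proves \eqref{eq:cyl}.

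Now let the tangents be on $\Z^d$, and put $\Sigma=\sum_k\hat w_k\hat z_k^H$. For large $M$ they are also tangents on $\Z\times\Z_M^{d-1}$. Apply \eqref{eq:cyl} to the family of all their translates by $\Z_M^{d-1}$. In the unitary Fourier basis of $\Z_M^{d-1}$, the matrix in \eqref{eq:cyl} is block diagonal, with blocks $\Sigma(\xi_1,j'/M)$. Therefore
\[
\int_\T\sum_{j'\in\Z_M^{d-1}}\|\Sigma(\xi_1,j'/M)\|_1\,d\xi_1\ge\kappa M^{d-1}\sum_k|v_k|^2 .
\]
Dividing by $M^{d-1}$ and letting $M\to\infty$ gives \eqref{eq:cross}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:filter}}
\begin{proof}
Consider the functions $\sum_k\hat w_k\hat z_k^H$ that arise from finite families of tangents on $\Z^d$ with $\sum_k|v_k|^2=1$. They form a convex set, since families can be scaled and concatenated. By Lemma~\ref{lem:cross}, this set misses the open ball of radius $\kappa$ in $L^1(\T^d;\CC^{c\times c})$, where matrices carry the trace norm. The Hahn--Banach theorem gives a measurable matrix function $\Psi$, of operator norm at most one, such that every tangent satisfies
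\begin{equation}\label{eq:psi}
\Re\int_{\T^d}\hat z^H\Psi\hat w\ge\kappa|v|^2 .
\end{equation}
Tangents are real, so we may replace $\Psi(\xi)$ by $\frac12(\Psi(\xi)+\overline{\Psi(-\xi)})$. Then $\Psi$ is the symbol of a real operator. Adding \eqref{eq:psi} for the real and imaginary parts shows that it also holds for complex tangents.

We next pass to a finite kernel. The derivatives of $\F$ and $\G$ have bandwidth $r$ and uniformly bounded entries. Their commutators with multiplication by $\ee^{2\pi\ii\theta\cdot t}$ thus have norm $O(|\theta|)$, uniformly in $x$. Applying \eqref{eq:psi} to $\ee^{2\pi\ii\theta\cdot t}v$ gives
\[
\Re\int_{\T^d}\hat z(\xi)^H\Psi(\xi+\theta)\hat w(\xi)\,d\xi\ge(\kappa-C|\theta|)\,|v|^2
\]
for $\theta\in[-\frac12,\frac12]^d$, with $C$ depending only on the networks. Fix $0<m<\kappa$, and average over $\theta$ against a Fej\'er kernel of high degree. The averaged symbol is a trigonometric polynomial with real coefficients and norm at most one. It defines a filter $\W$ such that $\sum_t(\W w)(t)\cdot z(t)\ge m|v|^2$ for every tangent.

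Fix a size $N>2r$. By Rademacher's theorem, for almost every image $x$ both local rules are differentiable at all windows. For such an $x$ and any image $v$, apply the last inequality to the restrictions of $v$ to growing cubes. The boundary terms are negligible relative to the volume, and we obtain
\begin{equation}\label{eq:diff}
\langle\W D\F(x)v,D\G(x)v\rangle\ge m\|v\|^2 .
\end{equation}

The map $\G$ is bi-Lipschitz. Its range is closed, and is open by invariance of domain, so $\G$ is onto. It also preserves null sets. By Fubini's theorem, for almost every pair $x,x'$, the inequality \eqref{eq:diff} holds at $x_s$ for almost every $s\in[0,1]$, where
\[
x_s=\G^{-1}\big(\G(x')+s\Delta\G\big).
\]
This path is Lipschitz, and $D\G(x_s)\dot x_s=\Delta\G$ for almost every $s$. Hence
\[
\langle\W\Delta\F,\Delta\G\rangle=\int_0^1\langle\W D\F(x_s)\dot x_s,D\G(x_s)\dot x_s\rangle\,ds\ge m\int_0^1\|\dot x_s\|^2ds\ge m\|\Delta x\|^2 .
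\]
By continuity this holds for all pairs. Smaller sizes follow by passing to a multiple. Since $m<\kappa$ was arbitrary, $m^*\ge\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:double}}
\begin{proof}
Choose images $a\ne a'$ of some size $q$, and a mask $\Omega_1$ with projection $\bP_1$, for which the ratio in \eqref{eq:gamma} is less than $\gamma'$. Let $n=2lq$ with $l$ large. Define the image $x$ of size $n$ to be $a$ for $0\le t_1<lq$ and $a'$ for $lq\le t_1<n$. Let $x'=Tx$, where $T$ is the shift by $n/2$ in $t_1$.

Let $\sigma(t_1)$ be $1$ on the first half and $-1$ on the second. For $\mathcal K\in\{\I,\F,\G\}$ we have
\[
\mathcal K(x)-\mathcal K(x')=\sigma\cdot\big(\mathcal K(a)-\mathcal K(a')\big)
\]
except within distance $r$ of the two interfaces, where both sides are bounded independently of $l$. The error thus tends to zero in norm as $l\to\infty$.

With $\mathbf e_1$ the first coordinate vector, define the symmetric mask
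\[
\Omega_0=\{j:\ j_1\text{ even}\}\ \cup\ \{2lk+i\,\mathbf e_1:\ k\in\Omega_1,\ i\in\Z,\ |i|<l\}.
\]
The square wave $\sigma$ has only odd harmonics $i$, with coefficients of modulus at most $1/|i|$ for $|i|\le n/2$. Its truncation $\sigma_l$ to $|i|<l$ therefore satisfies $\|\sigma-\sigma_l\|\to0$. An image $h$ of size $q$ has its frequencies at multiples of $2l$, so $\bP_0(\sigma_lh)=\sigma_l\bP_1h$. It follows that
\[
\E_{\bP_0}(x)-\E_{\bP_0}(x')=\sigma\cdot\big(\E_{\bP_1}(a)-\E_{\bP_1}(a')\big)+o(1).
\]
Since $\|x-x'\|=\|a-a'\|$, the left side has norm less than $\gamma'\|x-x'\|$ for large $l$.

Finally, $y=\frac12(\E_{\bP_0}(x)+\E_{\bP_0}(x'))$ is fixed by $T$. Its spectrum lies on even $j_1$, so $y\in\ran\bP_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:zoom}}
\begin{proof}
For an image $h$ of size $n$, let $h^\sharp(\phi)=h(\lfloor n\phi\rfloor)$ be the associated step function on $\T^d$. Its Fourier coefficient at $j\in\Z^d$ is the coefficient of $h$ at $j\bmod n$, times a factor that depends only on $j$ and $n$. This factor vanishes when a coordinate of $j$ is a nonzero multiple of $n$. For an integer $k$ with $N/n\le k\le(1+\eta)N/n$, put
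\[
(\Zm_kh)(t)=h^\sharp(kt/N),
\]
which is an image of size $N$. We choose constants $\epsilon_1,B,q,\eta$ in this order, independently of $N$.

\emph{Approximation and norms.} Let $\epsilon_1>0$ be small. Choose $B\ge1$ so that the functions $s_i$, $h^\sharp$ and $(\bP_0h)^\sharp$, $h\in\mathcal L$, are within $\epsilon_1$ in $L^2$ of their Fej\'er means of degree $B$. We denote these means by $[\cdot]_B$. By Riemann integrability there is $q>2B$ with the following property. On every grid $(q'^{-1}\Z/\Z)^d$ with $q'>q$, the mean squares of these functions, and of their approximation errors, are within $\epsilon_1^2$ of the corresponding integrals.

Call $k$ \emph{admissible} if $lk$ is at distance greater than $2B$ from $N\Z$ for all $1\le l\le q$. A congruence $lk\equiv a\pmod N$ has at most $l$ solutions modulo $N$, so only a bounded number of $k$ are excluded. For admissible $k$, the points $kt/N$ cover uniformly a grid of order $N/\gcd(k,N)>q$. This gives the first estimate.

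\emph{The networks.} The increments of $t\mapsto\lfloor nkt/N\rfloor$ are integers that are at least one, and they sum to $nk\le(1+\eta)N$ over a period. At most $\eta N$ of them differ from one. Outside a fraction $2rd\eta$ of the pixels, the window of $\Zm_kh$ at $t$ is therefore the window of $h$ at $\lfloor nkt/N\rfloor$. On the remaining pixels all values are bounded independently of $N$. Hence
\[
\|\mathcal K(\Zm_kh)-\Zm_k\mathcal K(h)\|=O(\sqrt\eta).
\]
Choose $\eta\le1/(2B)$ small enough to give the second estimate.

\emph{The forward model.} For admissible $k$, the blocks $kj+\{-B,\dots,B\}^{d'}$ with $j\in\{-B,\dots,B\}^{d'}$ are disjoint modulo $N$. Let $\mathcal B_k$ be the following event: for every such $j\not\equiv0\pmod n$, its block is entirely sampled if $j\bmod n\in\Omega_0$, and entirely omitted otherwise. The block $j=0$ is sampled for large $N$ by (R1). The other multiples of $n$ carry no Fourier coefficient of $h^\sharp$. On $\mathcal B_k$ we thus have the exact identity
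\[
\bP_N\Big([s_i]_B(\cdot/N)\,[h^\sharp]_B(k\cdot/N)\Big)=[s_i]_B(\cdot/N)\,[(\bP_0h)^\sharp]_B(k\cdot/N).
\]
Fej\'er means do not increase the supremum norm. It follows that
\[
\|\bP_N(s_i\Zm_kh)-s_i\Zm_k\bP_0h\|\le C\epsilon_1,
\]
where $C$ depends only on $\mathcal L$ and $\bP_0$. Multiplying by $\overline{s_i}$ and summing over the coils gives the third estimate, if $\epsilon_1$ was chosen small enough.

\emph{Probability.} If $j\not\equiv0\pmod n$, then $j/n$ is at distance at least $1/n$ from $\Z^{d'}$. Also $kj/N$ is within $\eta B/n\le1/(2n)$ of $j/n$. For large $N$, every frequency involved in $\mathcal B_k$ is therefore at distance at least $N/(3n)$ from the origin. There are at most $(2B+1)^{2d'}$ such frequencies, and the prescribed pattern is symmetric. By (R2), $\Pr(\mathcal B_k)\ge p_1>0$ with $p_1$ independent of $N$ and $k$, for either way of drawing the mask.

A given frequency is involved in $\mathcal B_k$ for a bounded number of $k$. Indeed, for each $j\neq0$ and each position in the block, $k$ must solve a congruence that has at most $B$ solutions. The number of admissible $k$ is $\eta N/n-O(1)$. A greedy choice thus gives at least $\beta_1N$ of them, with $\beta_1>0$, whose events involve disjoint symmetric sets of frequencies. These events are independent, and all of them fail with probability at most $\ee^{-p_1\beta_1N}$.
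\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
\begin{proof}
Take $\bP_0$, $y_0$, $x_0$ and $x_0'$ from Lemma~\ref{lem:double}. Let $\mathcal L$ consist of $x_0$, $x_0'$, $x_0-x_0'$, $y_0$, the two images $(\G-\F)(x_0)$ and $(\G-\F)(x_0')$, and the two residuals. With $\Zm$ from Lemma~\ref{lem:zoom}, put
\[
x=\Zm x_0,\qquad x'=\Zm x_0',\qquad y=\bQ_N\Zm y_0 .
\]
We have $\E_{\bQ_N}=\F+\bQ_N(\G-\F)$, $\|\bQ_N\|\le1$ and $\bP_0y_0=y_0$. Hence
\[
\E_{\bQ_N}(x)-y=\Zm\big(\E_{\bP_0}(x_0)-y_0\big)+O(\epsilon),
\]
and likewise for $x'$. The inequality in Lemma~\ref{lem:double} is strict, so a small $\epsilon$ gives the first assertion with $\delta=\|x_0-x_0'\|/2$.

On this event $\gamma(\bQ_N)\le\gamma'$. The Borel--Cantelli lemma, applied along a sequence $\gamma'\downarrow\gamma$, gives $\limsup_N\gamma(\bQ_N)\le\gamma$. Theorem~\ref{thm:main} gives $\gamma\le\sqrt{m^*}$. For one coil with $s_1=1$ and paired draws, $\bQ_N$ is the projection of a symmetric mask, so $\gamma(\bQ_N)\ge\gamma$ by definition.
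\end{proof}

\subsection{Proof of Corollary \ref{cor:pmri}}
\begin{proof}
(i) Theorem~\ref{thm:random} gives $\gamma\ge m$, and Theorem~\ref{thm:main} gives $m^*\ge m^2$. Write $L=L[\F]$, and suppose that no filter makes $\F$ strongly monotone. By Theorem~\ref{thm:three}, for each $\epsilon\in(0,1)$ there are a mask and images $x\ne x'$ with
\[
\|\bP\Delta x\|^2+\|\bP^\perp\Delta\F\|^2\le\epsilon^2\|\Delta x\|^2 .
\]
Put $x''=x-\bP\Delta x-\lambda^{-1}\bP\Delta\F$. Then $\|x''-x'\|\ge\|\bP^\perp\Delta x\|\ge\sqrt{1-\epsilon^2}\,\|\Delta x\|$, and
\[
\lambda\bP(x''-x')+\F(x'')-\F(x')=\bP^\perp\Delta\F+\F(x'')-\F(x).
\]
The right side has norm at most $(\epsilon+L\epsilon+L^2/\lambda)\|\Delta x\|$. Letting $\epsilon\to0$ gives $m\le\gamma\le L^2/\lambda$, which contradicts $\lambda>L^2/m$.

(ii) Here $\gamma=0$ by Theorem~\ref{thm:main}. Apply Theorem~\ref{thm:random} with $\gamma'=\ell/(2\max(1,C))$, and write $y=\lambda\bA^Hb_0$. The map $\F$ is bi-Lipschitz, and hence onto. Let
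\[
\bar x=\F^{-1}(y-\lambda\bQ_Nx),\qquad b=b_0+\bA(\bar x-x).
\]
Then $\bar x$ solves \eqref{eq:mol} exactly for the measurements $b$. Since $\F(x)-\F(\bar x)=\E_{\bQ_N}(x)-y$, we have $\|\bar x-x\|\le\gamma'\|x-x'\|/(2\ell)$. Define $\bar x'$ and $b'$ in the same way from $x'$. Then
\[
\|b-b'\|\le\frac{\gamma'}{\ell}\|x-x'\|\le\frac{\|x-x'\|}{2C},\qquad
\|\bar x-\bar x'\|\ge\frac{\|x-x'\|}2 .
\]
This proves the claim, with half the $\delta$ of Theorem~\ref{thm:random}.
\end{proof}

\end{document}
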